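# Ranked Focusing: A Cube-Root Law for Black-Box Learning of Conjunctions of Semi-Lattice Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative example of a conjunctive concept does not say which feature is guilty. Suppose that each of $k$ features has its own on-line learner, which makes at most $q$ mistakes. Combining these learners by guessing guilt in every possible way costs $k^{O(q)}$. This article shows that far less is needed when each feature's concepts are closed under intersection and membership in a most specific generalization can be tested. The deterministic Ranked Focusing (RF) algorithm then learns the conjunction from noise-free examples with $2^{O(q^{1/3}\log^2(kq))}$ mistakes, and at most that many subroutine calls per example. The exponent $1/3$ is optimal for black-box methods. Any learner, even a randomized one, that reaches the features only by applying these subroutines to values it has seen needs $2^{\Omega(\min(k,\,q^{1/3}))}$ mistakes or calls per example in the worst case. Without closure under intersection, two features already force $2^{\Omega(q)}$ on such learners.

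## Introduction

The candidate elimination algorithm [Mitchell, 1982] responds to an ambiguous negative example by keeping every explanation of it. The resulting *fragmentation* can be exponential [Haussler, 1988]. Incremental Non-Backtracking Focusing (INBF) [Smith and Rosenbloom, 1990] avoids this for tree-structured features by waiting. It maintains `lower`, the most specific concept covering the positive examples. Each negative example is stored until `lower` has exonerated all of its features but one, making it a *near miss*.

Smith and Rosenbloom expected the method to extend to upper semi-lattices, and left open the features that have no unique most specific generalization. They also wanted to classify instances before convergence, and for that purpose returned to fragmentation. Hirsh [1992] showed that stored negatives suffice for the instances on which the whole version space agrees. The other instances require a prediction, and the natural measure of a predictor is its number of mistakes [Littlestone, 1988].

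Predicting with `lower` works well when the feature hierarchies are shallow [Helmbold *et al.*, 1990]. However, a feature that can be learned with $q$ mistakes may have height near $2^q$, as a numeric threshold does. The learner must then use its negative examples without knowing whom to blame. Chen and Maass [1994] solved this *credit assignment problem* for intervals, using a binary search that tolerates undeserved blame. For arbitrary features, $O(kq\log k)$ mistakes suffice if computation is unlimited [Auer and Long, 1999; Ghazi *et al.*, 2021].

Caulfield and Seshia [2019] asked when learners for single features can be assembled into a learner for their product. They showed that membership queries and one positive example make this easy. They also gave a class for which about $k^q$ counterexamples are otherwise needed, if hypotheses must be products of members of the class. That class is not closed under intersection.

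This article determines how much exoneration helps in the worst case, up to logarithmic factors in the exponent. For semi-lattice features it reduces the exponent from $q$ to $q^{1/3}$, and no black-box method reduces it further. The algorithm sorts INBF's wait-list by how near each miss is. It then forces far misses to become nearer, by testing them on many time scales at once.

The model and the cost of fragmentation come first, then the algorithm and a summary of the bounds. The upper and lower bounds are proven next. The last two sections treat features that are not semi-lattices and the limits of the results.

## Fragmentation

Throughout, $k,q\ge2$. Feature $i$ has a finite set of values and a family $C_i$ of sets of values, its *concepts*. It is a *semi-lattice feature* if $C_i$ is closed under intersection. A tree-structured feature is one, once the empty concept is added.

The target is $c_1\times\dots\times c_k$ with $c_i\in C_i$. Examples arrive in arbitrary order. The learner predicts each label and is then told the correct one. Feature $i$ of a negative example $x$ is *guilty* if $x_i\notin c_i$.

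A *history* is a sequence of labeled values. Each feature comes with two subroutines.

- The *sublearner* $A_i(\sigma,v)$ accepts or rejects the value $v$ after the history $\sigma$. It is deterministic and defined for every history. When it predicts each label of a history from the preceding prefix, it makes at most $q$ mistakes, provided the history is consistent with a member of $C_i$. The set it accepts need not belong to $C_i$.
- The test $\mathrm{COVERS}_i(S,v)$ reports whether $v$ lies in every member of $C_i$ that contains $S$.

A *modular learner* knows $k$ and $q$ and reaches the features only through these subroutines. It may pass them any values it has seen, including those of the current example, with any labels. Its other computation is unrestricted. It has *cost* at most $N$ if it makes at most $N$ calls per example and, on every problem and example sequence, at most $N$ mistakes. A randomized learner need only meet the mistake bound with probability $1/2$.

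The algorithms below record only the examples they misclassify. A *guess* for feature $i$ is a set of recorded negatives that are supposed guilty on $i$. Its history consists of the $i$-th values of these negatives and of all recorded positives, in order of arrival. The guess *accepts* $v$ if $A_i$ accepts $v$ after this history.

Full fragmentation keeps every guess of size at most $q$ on whose history $A_i$ has made at most $q$ mistakes. It predicts positive when all kept guesses accept. No feature can be guilty in $q+1$ recorded negatives, because each would have been accepted by the guess made of the earlier ones. So at most $kq$ negatives are recorded, and there are at most $k(ek)^q$ guesses. Each guess causes at most $q+1$ mistakes on positives. The cost is $k^{O(q)}$.

Semi-lattices offer more information. Let $\mathtt{lower}_i$ be the intersection of all members of $C_i$ that contain the recorded positive values. Feature $i$ of a negative $x$ is *exonerated* if $x_i\in\mathtt{lower}_i$, and is *possibly guilty* otherwise. A guess for feature $i$ is *live* if none of its members is exonerated on $i$. An exoneration names the wrong member of a guess. It may come late, though, after many other examples have been built on that member.

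## The Algorithm

A negative example with $g$ possibly guilty features has *rank* $\lfloor\log_{4/3}g\rfloor$. There are $R=\lfloor\log_{4/3}k\rfloor+1$ ranks, and the near misses have rank 0.

RF keeps a wait-list $W_r$ for each rank $r$. *Column* $(r,i)$ lists, in order, the members of $W_r$ that were possibly guilty on $i$ when they joined $W_r$. Its entries are numbered $1,2,\dots$. Each column has a *family* of guesses for feature $i$. Put

$$H=\lceil q^{1/3}\rceil,\qquad m=4H^2,\qquad M=m+1,\qquad \lambda=4H+1.$$

For $0\le h<H$, the *offsets of scale* $h$ are $M^h,2M^h,\dots,mM^h$. There are $mH$ offsets in all.

When entry $t$ is appended to a column, its family is rebuilt. For each offset $o$, form the set

$$Q(t,o)=\{\,t+1+o-o' : o'\text{ is an offset and } o'>o\,\},$$

keeping only the entries that exist and are not exonerated on $i$ at that moment. The family consists of all sets obtained by deleting at most $\lambda$ entries from some $Q(t,o)$. It always contains the empty guess, and it has at most $K=(mH+1)^{\lambda+1}$ members. Figure 1 gives the algorithm.

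```
RF()
  Every wait-list is empty; every family holds the empty guess
  LOOP on the next example, x
    Predict positive iff for every feature i, every live
      guess in the families for i accepts x_i
    For a misclassified negative
      FILE(x)
    For a misclassified positive
      Record x, generalizing lower
      IF a member of some W_r now has rank below r
      THEN FILE(such an example of least current rank)

FILE(x)
  r = current rank of x
  Reset W_s, its columns and their families, for all s > r
  Append x to W_r
  FOR each possibly guilty feature, i, of x DO
    Append x to column (r,i) and rebuild its family
```
Figure 1: Ranked Focusing

The cube root arises as follows. An entry is exonerated at most once, so it can disturb essentially one of the $H$ scales. At a typical scale, $\lambda$ deletions therefore protect about $\lambda H$ entries. Together the scales protect about $\lambda H^2$ entries, which exceeds the $q$ mistakes a sublearner can afford. The price is exponential only in $\lambda+H$, up to logarithms.

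## Cost Summary

The table collects the worst-case costs. The lower bounds apply to all modular learners, for sufficiently large parameters.

| Features | Upper bound | Lower bound |
|---|---|---|
| Arbitrary | $k^{O(q)}$ | $2^{\Omega(q)}$ |
| Semi-lattice, $k\le q^{1/3}$ | $(kq)^{O(k)}$ | $2^{\Omega(k)}$ |
| Semi-lattice, $k\ge q^{1/3}$ | $2^{O(q^{1/3}\log^2(kq))}$ | $2^{\Omega(q^{1/3})}$ |

In particular, when $k\ge q^{1/3}$ and $k$ is polynomial in $q$, the optimal cost for semi-lattice features is $2^{q^{1/3+o(1)}}$.

If the subroutines run in polynomial time, RF's time per example is polynomial in its cost bound and the length of an example. If each sublearner always accepts a member of $C_i$, then RF always predicts with a single conjunction from the original language, since it only intersects their hypotheses.

## Ranked Focusing Theorem

**Theorem 1 (Ranked Focusing Theorem)** *On semi-lattice features, RF has cost $2^{O(q^{1/3}\log q\log k+\log^2k)}$. A variant of RF has cost $(kq)^{O(k)}$.*

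### Lemmas and Observations

**Observation 1** *The set $\mathtt{lower}_i$ belongs to $C_i$, is contained in $c_i$, and only grows. Hence every negative keeps a possibly guilty feature, and $A_i$ makes at most $q$ mistakes on the history of a live guess.*

**Lemma 1** *(a) After an example has been processed, every member of $W_r$ has rank $r$.*

*(b) An example appended to $W_r$ arrived after the previous change to $W_r$.*

*(c) If every wait-list always has fewer than $B$ members, then RF makes at most $B^R\,(1+(q+1)kRK)$ mistakes.*

**Lemma 2** *If a column for feature $i$ has $n$ entries, then at most $5n/8+M^H/2$ of them are not exonerated on $i$.*

### Proof of Theorem 1

Consider a nonempty $W_r$ after an example has been processed. Let $n_i$ be the length of column $(r,i)$, and let $n_i'$ count its entries that are not exonerated on $i$.

By Lemma 1(a), each member of $W_r$ has at least $(4/3)^r$ possibly guilty features. It had fewer than $(4/3)^{r+1}$ when it joined. Summing over the members and applying Lemma 2 gives

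$$\tfrac34\sum_i n_i<\sum_i n_i'\le\tfrac58\sum_i n_i+\tfrac12kM^H .$$

Thus $|W_r|\le\sum_i n_i<B$, where $B=4kM^H$.

Lemma 1(c) now bounds the mistakes. An example requires at most $kRK$ sublearner calls and $kRB$ coverage tests. Since $R=O(\log k)$, $\log B=O(\log k+q^{1/3}\log q)$ and $\log K=O(q^{1/3}\log q)$, the first claim follows.

For the variant, give rank $g-1$ to an example with $g$ possibly guilty features, so that $R=k$. Let each family consist of the whole column and the empty guess, so that $K=2$. The proof of Lemma 1 applies unchanged.

By Lemma 1(a), no entry of a column for feature $i$ is exonerated on $i$. By Lemma 1(b), each entry was accepted on arrival by the guess made of the preceding entries. Each is therefore a mistake on the history of the whole column. By Observation 1 a column has at most $q$ entries, and Lemma 1(c) applies with $B=kq+1$. □

### Proof of Lemma 1

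(a) Ranks change only when a positive is recorded, and they only fall. Suppose some ranks fall, and let $r$ be the least new rank. Every example whose rank fell was in a list above $W_r$, and FILE resets all those lists.

(b) We claim that every member of $W_s$ arrived after the latest change to each $W_r$ with $r<s$. Any change to $W_r$ empties all higher lists. An example entering $W_s$ is either new or comes from a still higher list, so it has the property too. This proves the claim, and (b) follows because an example appended to $W_r$ is new or comes from a higher list.

(c) Each call of FILE increases $(|W_0|,\dots,|W_{R-1}|)$ lexicographically. So there are fewer than $B^R$ such calls, and fewer than $B^R$ mistakes on negatives.

These calls divide the run into at most $B^R$ intervals. Within an interval the families are fixed and hold at most $kRK$ guesses. Charge each mistake on a positive to a live guess that rejected it. Consider the last charge to a given guess in an interval. The guess is live at that moment, and its earlier charges in the interval are mistakes of $A_i$ on its current history. There are at most $q$ of them by Observation 1. So a guess is charged at most $q+1$ times per interval. □

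### Proof of Lemma 2

Exoneration here always refers to feature $i$. The *lifetime* $\ell(s)$ of entry $s$ is the least $\ell$ such that $s$ has been exonerated by the time entry $s+\ell$ is appended. It is at least 1. If there is no such $\ell\le n-s$, the lifetime is infinite. Let $n'$ entries have infinite lifetime. It suffices to bound $n'$.

Fix $u\in\{1,\dots,n\}$ and let

$$Z_u=\{\,u-o : o\text{ is an offset},\ o<u,\ \ell(u-o)>o\,\}.$$

The guess $Z_u$ is live when entry $u$ is appended, so $A_i$ makes at most $q$ mistakes on its history at that moment. Let $a(u,h)\le m$ count the members of $Z_u$ whose offset has scale $h$.

Call an entry $u-o'$, where $o'$ is an offset, *harmful* to $(u,h)$ in either of two cases:

1. $o'$ has scale $h$, and $M^h\le\ell(u-o')<M^{h+1}$;
2. $o'$ has scale above $h$, and $o'-M^{h+1}<\ell(u-o')\le o'$.

Let $f(u,h)$ count the harmful entries.

First we show that if $f(u,h)\le\lambda$, then every $z=u-o\in Z_u$ with $o$ of scale $h$ is a mistake on the history of $Z_u$. The set $Q(z-1,o)$ consists of the entries $u-o'$ with $o'>o$ and $\ell(u-o')\ge o'-o$. It contains every member of $Z_u$ before $z$. Each of its other members satisfies $o'-o\le\ell(u-o')\le o'$, and is therefore harmful.

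So the members of $Z_u$ before $z$ form a guess in the family built after entry $z-1$. (For $z=1$ they form the empty guess.) By Lemma 1(b), this family was in use when $z$ arrived, and the entries of the column are in order of arrival. The guess was live then, because it is still live when $u$ is appended. Since RF misclassified $z$, the guess accepted it. Its history at that time is exactly the part of the history of $Z_u$ that precedes $z$. Thus $z$ is a mistake.

When $f(u,h)>\lambda$, the quantity $a(u,h)-mf(u,h)/\lambda$ is negative. Hence

$$q\ \ge\ \sum_h\Big(a(u,h)-\frac m\lambda f(u,h)\Big).\tag{1}$$

Next we sum (1) over $u$. An entry $s\le n-M^H$ of infinite lifetime belongs to $Z_{s+o}$ for all $mH$ offsets $o$. So

$$\sum_{u,h}a(u,h)\ge mH\,(n'-M^H).$$

An entry of infinite lifetime is never harmful. Take an entry of finite lifetime $\ell$. It meets case 1 for at most one $h$, and then for at most $m$ offsets. For each $h$ it meets case 2 for at most one offset, since that offset must be a multiple of $M^{h+1}$ in $[\ell,\ell+M^{h+1})$. As $m+H=\lambda H$,

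$$\sum_{u,h}f(u,h)\le\lambda H\,(n-n').$$

Together these give $qn\ge mH\,(2n'-n-M^H)$. Since $mH=4H^3\ge4q$, we obtain $2n'-n-M^H\le n/4$, which is the stated bound. □

## Cube Root Theorem

RF uses the coverage test only on true positives, and it is deterministic. The next theorem shows that neither hypothetical coverage tests nor randomization can improve the exponent $1/3$.

**Theorem 2 (Cube Root Theorem)** *Let $J$ and $\Lambda$ be integers with $4\le J\le k$, $\Lambda\ge J$ and $q\ge125J^2\Lambda$. Take any modular learner that makes at most $2^\Lambda$ calls per example. There are $k$ semi-lattice features with sublearners of mistake bound $q$, a target, and an example sequence on which it makes at least $2^{J-2}$ mistakes with probability greater than $1/2$.*

Taking $J=\Lambda=\min(k,\lfloor q^{1/3}/5\rfloor)$ gives the semi-lattice lower bounds in the table. Taking $J=\Theta(\log q)$ gives a second consequence. For $k=q$, a modular learner with polynomially many mistakes needs $2^{\Omega(q/\log^2q)}$ calls per example.

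The proof builds features whose examples disclose the past but not the future, an idea used cryptographically by Blum [1994]. Here it must be reconciled with a fast sublearner and a truthful coverage test.

### Block Notation

Write $[t]=\{1,\dots,t\}$, and put

$$T=2^J,\qquad p=\frac1{12J},\qquad \Delta=3\Lambda,\qquad d=36J\Lambda.$$

Every feature has value set $[T]$. The example in round $\tau$ is $(\tau,\dots,\tau)$.

For $0\le j\le J$, divide $[T]$ into consecutive *blocks of level* $j$, each of length $2^j$. Let $e_j(v)$ be the last member of the level-$j$ block containing $v$. The maximal blocks contained in $[t]$ are the *$t$-blocks*. They partition $[t]$, have distinct levels, and number at most $J$.

Values are *marked* by independent coins. At level 0, one fair coin for each value marks it in all features at once. At each level $j\ge1$, each value is marked in each feature separately with probability $p$. A level-$j$ coin for $v$ has *expired* in round $\tau$ if $e_j(v)<\tau$.

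Now fix a feature, and for $0\le t\le T$ let

$$D_t=\{\,v : v\text{ is marked at some level } j\text{ with } e_j(v)\le t\,\}.$$

The target concept for this feature is $D_T$.

### Definitions, Lemmas, and Observations

**Observation 2** *The sets $D_t$ increase with $t$, and $D_t\subseteq[t]$. A member of a $t$-block of level $j$ lies in $D_t$ exactly when it is marked at a level at most $j$.*

**Definition 1 (Concepts)** *A number $t\in\{0,\dots,T\}$ is admissible for $S\subseteq[T]$ if $S\subseteq[t+1]$ and every $t$-block, of level $j$ say, contains at most $(J-j)\Delta$ members of $S\setminus D_t$. The concepts of the feature are $[T]$ and all sets $D_t\cup S$ with $t$ admissible for $S$.*

**Definition 2 (Sublearner)** *For each $t\in\{0,\dots,T\}$, expert $t$ predicts on a value $v$ by the first rule that applies.*

1. *If $v$ occurs in the history, repeat its latest label.*
2. *If $v>t$, reject.*
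3. *If the $t$-block containing $v$ is open, accept exactly when $v\in D_t$.*
4. *Otherwise accept.*

*A $t$-block is open if the history labels at least $d$ distinct values of the block negative, and the first $d$ of these lie outside $D_t$. One further expert always accepts. The sublearner runs Weighted Majority, with factor $1/2$, on these $T+2$ experts.*

**Lemma 3** *The concepts are closed under intersection. The least concept containing $S$ is $D_t\cup S$ for the least $t$ admissible for $S$, and is $[T]$ if there is no such $t$.*

**Lemma 4** *The sublearner makes at most $q$ mistakes on any history consistent with a concept.*

**Lemma 5** *Every call in round $\tau$ has a default answer that depends only on the call and the expired coins. Conditional on the expired coins, the true answer differs from the default with probability at most $2\cdot8^{-\Lambda}$.*

### Proof of Theorem 2

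By Lemmas 3 and 4, every outcome of the coins gives a legal problem. Consider a simulated run in which the learner receives default answers, and example $\tau$ is labeled positive exactly when $\tau$ is marked at level 0. The limit of $2^\Lambda$ calls per example is enforced.

In this run, everything the learner does before label $\tau$ is revealed depends only on its own random bits and the coins that have expired in round $\tau$. Its number of mistakes is therefore binomial with parameters $T$ and $1/2$. By Hoeffding's inequality, this number is below $T/4$ with probability at most $e^{-T/8}$.

The real run is the same as the simulated one unless an answer or a label differs. There are at most $2^{J+\Lambda}\le4^\Lambda$ calls. By Lemma 5, some answer differs with probability at most $2^{1-\Lambda}$. The label of $\tau$ differs only if $\tau$ is marked at a positive level in every feature. This happens for some $\tau$ with probability at most $T(Jp)^k\le6^{-J}$.

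For $\Lambda\ge J\ge4$ the three probabilities sum to less than $1/2$. By averaging, some fixed outcome of the coins forces at least $T/4$ mistakes with probability greater than $1/2$. □

### Proof of Lemma 3

If $t$ is admissible for a set, it is admissible for every subset. For $t\le t'$,

$$(D_t\cup S)\cap(D_{t'}\cup S')=D_t\cup\big(S\cap(D_{t'}\cup S')\big),$$

which proves closure.

Now suppose $S\subseteq D_t\cup S'$ with $t$ admissible for $S'$. Then $S\subseteq[t+1]$ and $S\setminus D_t\subseteq S'\setminus D_t$, so $t$ is admissible for $S$. The second claim follows because the sets $D_t$ increase. □

### Proof of Lemma 4

If one of $N$ experts makes at most $E$ mistakes, Weighted Majority makes at most $2.41(E+\log_2N)$ [Littlestone and Warmuth, 1994]. For the concept $[T]$, the extra expert makes none.

For a concept $D_t\cup S$ with $t$ admissible for $S$, consider expert $t$. Rule 1 never errs. Rules 2 and 3 err only on members of $S\setminus D_t$, and at most once on each. There are at most $1+\sum_j(J-j)\Delta\le1+J^2\Delta$ of these.

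Rule 4 errs only on new negative values. All negative values lie outside $D_t$, so a block is open after $d$ such errors in it. The expert's total is at most $Jd+J^2\Delta+1\le40J^2\Lambda$. The sublearner thus makes at most $2.41(40J^2\Lambda+J+1)\le125J^2\Lambda\le q$ mistakes. □

### Proof of Lemma 5

All values in the call lie in $[\tau]$.

(1) *Sublearner calls.* For the default, run the sublearner but treat every block that ends at or after $\tau$ as never open. By Observation 2 this uses only expired coins.

The answers can differ only if the history really opens such a block. That block contains a value in $[\tau]$, so it contains $\tau$. It has at least $d$ members, so its level $j$ is positive. There are at most $J$ such blocks. For one of them to open, its first $d$ negative values must all be unmarked at level $j$, and those coins have not expired. The probability is at most

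$$J(1-p)^d\le Je^{-3\Lambda}\le8^{-\Lambda}.$$

(2) *Coverage tests on a set $S$.* The expired coins determine $D_t$ for every $t<\tau$. If some $t<\tau$ is admissible for $S$, they determine the true answer by Lemma 3, and this is the default. Otherwise the default is "yes". It can be wrong only if some $t\ge\tau$ is admissible.

In this last case $\tau-1$ is not admissible, although $S\subseteq[\tau]$. So some $(\tau-1)$-block, of level $j$, contains a set $U\subseteq S\setminus D_{\tau-1}$ of size $(J-j)\Delta+1\le2J\Delta$. Choose $U$ using only the expired coins. Its members are unmarked at levels up to $j$, and their coins at higher levels have not expired.

For $t\ge\tau$, the set $U$ lies in a single $t$-block, of level $j+b$ with $b\ge0$. If $t$ is admissible, more than $b\Delta$ members of $U$ are marked at levels $j+1,\dots,j+b$. This is impossible for $b=0$. For $b\ge1$ its probability is at most

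$$\binom{b|U|}{b\Delta}p^{b\Delta}\le\Big(\frac{e|U|p}{\Delta}\Big)^{b\Delta}\le(e/6)^{b\Delta}\le2^{-b\Delta}.$$

The event depends on $t$ only through $b$. Summing over $b$ gives at most $2^{1-\Delta}=2\cdot8^{-\Lambda}$. □

## Features Without Unique Generalizations

Observation 1 fails when a set of values can have several most specific generalizations. Negatives that are possibly guilty one at a time may then be impossible to exclude together. In this case no modular learner improves substantially on full fragmentation.

**Theorem 3** *For $q\ge12$, every modular learner for two arbitrary features has cost at least $2^{\lfloor q/3\rfloor-2}$.*

### Proof of Theorem 3

Let $J=\lfloor q/3\rfloor$ and $T=2^J$, and present the examples $(\tau,\tau)$ for $\tau\in[T]$. Choose each label by a fair coin. Independently choose $g_\tau\in\{1,2\}$ uniformly. Let $c_i$ omit exactly the values $\tau$ that are labeled negative and have $g_\tau=i$.

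Let $C_i$ consist of $c_i$ and all subsets of $[T]$ that omit fewer than $q$ values. Then $\mathrm{COVERS}_i(S,v)$ holds exactly when $v\in S$, so it reveals nothing.

By default, $A_i$ rejects the values labeled negative in its history and accepts the rest. If the history has at least $q$ distinct negative values and the first $q$ lie outside $c_i$, it predicts with $c_i$ instead. Its mistake bound is $q$.

Simulate a learner that makes at most $2^J$ calls per example, giving it default answers. Its calls are independent of the choices $g_\tau$. Each true answer therefore differs from the default with probability at most $2^{-q}$, and some answer differs with probability at most $4^J2^{-q}\le2^{-J}$. The simulated run makes fewer than $T/4$ mistakes with probability at most $e^{-T/8}$. These probabilities sum to less than $1/2$, and averaging finishes the proof as before. □

## Conclusions and Limitations

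Waiting for exoneration is useful well beyond trees. For semi-lattice features it reduces the worst-case cost of black-box credit assignment from exponential in $q$ to exponential in $\min(k,q^{1/3})$, up to logarithmic factors in the exponent. It cannot make that cost polynomial in both $k$ and $q$. Without unique generalizations the cost remains exponential in $q$.

The results assume correct labels, and the two semi-lattice bounds differ by a factor $O(\log^2(kq))$ in the exponent. RF is a general method and does not improve on special-purpose algorithms such as the one for intervals. The lower bounds concern modular learners only, and do not exclude faster algorithms that inspect the code of a sublearner or invent unseen values. Theorem 2 also uses sublearners whose hypotheses lie outside the feature's language. Whether the exponent falls when they must stay inside it remains open.
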